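# Bradley–Terry Mixtures on Arbitrary Comparison Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixtures of $k$ Bradley–Terry models observed through the winning probabilities along the edges of a comparison graph. We compute the dimension of these models for every graph and every $k$. Generic parameters are determined up to finitely many choices exactly when the graph has $k$ edge-disjoint spanning trees and at least as many edges as there are parameters. With known generic mixture weights and $k\ge2$, they are determined uniquely exactly when $k$ such trees can still be found after deleting any one edge. With unknown weights the same criterion holds for every $k\ge 2$ below the largest value allowed by parameter counting. For two components we also settle this last case.

## 1 Introduction

A Bradley–Terry model assigns a score to each of $n$ items and lets one item beat another with a probability given by the logistic function of their score difference (Bradley and Terry, 1952). A mixture of $k$ such models describes a population with $k$ types of preferences. Mixtures are used for heterogeneous human judgments and, recently, for the preferences of language models (Chawla et al., 2026).

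When each comparison comes from an anonymous member of the population, the data reveal only the average winning probability of each compared pair. These pairs form the *comparison graph*, which in practice is often sparse. A single model is identifiable exactly when this graph is connected. We ask which graphs identify a mixture.

Earlier identifiability results mostly use richer observations: full rankings (Zhao et al., 2016), choices among three items (Chierichetti et al., 2018), or several comparisons from one person (Oh and Shah, 2014). For single comparisons, Zhang et al. (2022) proved generic identifiability of two components on the complete graph. This is also the result reported in the survey of Fang et al. (2026). We know of no earlier criterion for general graphs, even for two components. We show that the answer is governed by packings of spanning trees, so that it can be tested in polynomial time.

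Several of our techniques have precedents. Reading the rank of a Jacobian from large parameters, one cone of a fan at a time, turns dimension problems into packing problems (Draisma, 2008; Cueto et al., 2010; Montúfar and Morton, 2013). Matroid unions, redundancy and stress matrices play analogous roles in rigidity theory (Whiteley, 1988; Hendrickson, 1992; Connelly, 2005). There, a similar tree criterion was conjectured for $\ell_p$ spaces (Dewar et al., 2022), and secant varieties have been used to pass from local to global uniqueness (Cruickshank et al., 2023). Our main new tool is a linear independence theorem for products of logistic densities along trees.

Section 2 fixes notation and recalls the results we use. Section 3 proves the independence theorem (Theorem 8) and a rank formula (Proposition 9). Section 4 computes the dimension (Theorem 10). Section 5 characterizes identifiability with known weights (Theorem 13). Section 6 treats unknown weights (Theorems 16 and 18). Section 7 states the case that remains open.

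## 2 Preliminaries

### 2.1 Bradley–Terry mixtures

Let $G=([n],E)$ be a simple graph with $n\ge2$. Orient its edges arbitrarily. For scores $\theta\in\mathbb R^n/\mathbb R\mathbf 1$ and $e=(i,j)$, write $\theta_e=\theta_i-\theta_j$. Let $B$ be the incidence matrix, so that $B\theta=(\theta_e)_{e\in E}$. Item $i$ beats item $j$ with probability $(1+t_e(\theta))/2$, where
$$t_e(\theta)=\tanh(\theta_e/2)=\frac{x_i-x_j}{x_i+x_j},\qquad x_i=e^{\theta_i}.$$
The derivative of $\tanh(s/2)$ is the even function
$$w(s)=\frac1{1+\cosh s}=-2\sum_{m\ge1}m\,\bigl(-e^{-|s|}\bigr)^m, \tag{1}$$
with the series valid for $s\neq0$. The differential of $t=(t_e)_{e\in E}$ has image
$$T(\theta)=\operatorname{im}D(\theta)B,\qquad D(\theta)=\operatorname{diag}(w(\theta_e)).$$

A mixture has positive weights $\lambda_1,\dots,\lambda_k$ summing to one and scores $\boldsymbol\theta=(\theta^1,\dots,\theta^k)$, for a total of $kn-1$ parameters. The observable is
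$$y(\lambda,\boldsymbol\theta)=\sum_{a=1}^k\lambda_a\,t(\theta^a)\in\mathbb R^E .$$
We denote its image by $\mathcal M_{G,k}$, and by $\mathcal M_{G,\lambda}$ when $\lambda$ is fixed. The map is rational in the coordinates $\lambda,x$. Its images are therefore semialgebraic, with dimension equal to the maximal rank of the Jacobian. A property holds *generically* if it holds outside a proper algebraic subset in these coordinates.

We call $\mathcal M_{G,k}$

- *finitely identifiable* if a generic parameter shares its image with only finitely many others;
- *identifiable* if a generic parameter shares its image only with the permutations of its components;
- *identifiable with known weights* if, for generic $(\lambda,\boldsymbol\theta)$, the equation $y(\lambda,\boldsymbol\theta')=y(\lambda,\boldsymbol\theta)$ implies $\boldsymbol\theta'=\boldsymbol\theta$.

**Theorem 1** (Zhang et al., 2022). *For $n\ge5$, the model $\mathcal M_{K_n,2}$ is identifiable.*

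The following standard lemma lets us differentiate a second representation.

**Lemma 2.** *Let $f$ be a smooth semialgebraic map on an open set $P\subseteq\mathbb R^d$, and suppose that it is an immersion on a dense open semialgebraic subset $P^\circ$. Let $R$ be a semialgebraic set of pairs $(p,p')$ with $f(p)=f(p')$ whose first projection has interior points. Then there are a nonempty open set $O\subseteq P^\circ$ and a smooth map $\psi\colon O\to P^\circ$ with $(p,\psi(p))\in R$. The differential $df$ has the same image at $p$ and at $\psi(p)$.*

*Proof.* The set $f(P\setminus P^\circ)$ has dimension less than $d$. So does its preimage in $P^\circ$, where $f$ has finite fibers. On an open set avoiding this preimage, choose $\psi$ by semialgebraic selection. It is smooth on a smaller open set (Bochnak et al., 1998). Differentiating $f=f\circ\psi$ gives an inclusion between the two images, and both have dimension $d$. ∎

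### 2.2 Forests and spanning trees

For $F\subseteq E$, let $r(F)$ be the largest size of a forest in $F$, and let $r_k(F)$ be the largest size of a union of $k$ forests in $F$.

**Theorem 3** (Matroid union; Edmonds, 1968). *Given matroids on $E$ with rank functions $\rho_1,\dots,\rho_k$, the unions of one independent set from each form a matroid. In it, a set $E'\subseteq E$ has rank*
$$\min_{F\subseteq E'}\Bigl(|E'\setminus F|+\sum_a\rho_a(F)\Bigr).$$

In particular, $r_k(E)=\min_F(|E\setminus F|+k\,r(F))$. This number can be computed in polynomial time.

**Theorem 4** (Tutte, 1961; Nash-Williams, 1961). *A graph has $k$ edge-disjoint spanning trees if and only if every partition of its vertices into $p$ parts is crossed by at least $k(p-1)$ edges.*

**Definition 5.** The graph $G$ is *$k$-redundant* if every partition of its vertices into $p\ge2$ parts is crossed by more than $k(p-1)$ edges. Equivalently, $G$ is connected and $G-e$ has $k$ edge-disjoint spanning trees for every edge $e$.

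### 2.3 Secant varieties

Let $X\subset\mathbb P^N(\mathbb C)$ be an irreducible variety of dimension $r$ that lies in no hyperplane. The secant variety $\sigma_k(X)$ is the closure of the union of the spans of $k$ points of $X$. The Gauss map sends a smooth point of $X$ to its embedded tangent space.

**Theorem 6** (Massarenti and Mella, 2024, Theorem 1.5). *Suppose that the Gauss map of $X$ is generically finite and that $\dim\sigma_{k+1}(X)=(k+1)r+k\le N$. Then a general point of $\sigma_k(X)$ lies on a unique $(k-1)$-plane spanned by $k$ points of $X$.*

We also use the *trisecant lemma*: if $k\le N-r$, then the span of $k$ general points of $X$ contains no other point of $X$ (see Chiantini and Ciliberto, 2002).

## 3 Tree monomials and the fan of orderings

The minors of $D(\theta)B$ are, up to sign, products of the $w(\theta_e)$ over forests. We compare these products on the cones of scores with a fixed ordering, which form the normal fan of the permutohedron. Different trees can have the same leading term on a cone, so we keep the whole expansion (1).

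### Rooted trees

Fix a finite set $V$ with a root. A *leaf* of a tree $\tau$ on $V$ is a non-root vertex without children. Let $\tau_v$ consist of $v$ and its descendants, and set
$$P_\tau(z)=\prod_{v\ne\text{root}}\ \sum_{u\in\tau_v}z_u .$$
All orderings $\pi$ of $V$ begin with the root. Put $[\pi:\tau]=1$ if each non-root vertex comes after its parent in $\pi$, and $[\pi:\tau]=0$ otherwise.

**Lemma 7.** *Let $A$ be a set of non-root vertices, and let $c_\tau$ be real numbers indexed by the trees with all leaves in $A$. If*
$$\sum_\tau c_\tau\,[\pi:\tau]\,P_\tau(z)=0 \tag{2}$$
*for all orderings $\pi$ and all real $z$ supported on $A$, then all $c_\tau$ vanish.*

*Proof.* We use induction on $|V|$, the case $|V|=1$ being trivial. Suppose that some coefficient is nonzero. Among the trees with nonzero coefficient, choose $\tau_0$ with an inclusion-minimal leaf set $\Lambda$. Restrict (2) to vectors $z$ supported on $\Lambda$. A tree with a leaf outside $\Lambda$ then has $P_\tau(z)=0$, so only trees with leaf set exactly $\Lambda$ remain.

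Take $v\in\Lambda$ and let $u$ be its parent in $\tau_0$. Given an ordering $\pi'$ of $V\setminus\{v\}$, form $\pi^+$ and $\pi^-$ by inserting $v$ immediately after and immediately before $u$. For every remaining tree,
$$[\pi^+:\tau]-[\pi^-:\tau]=\begin{cases}[\pi':\tau-v]&\text{if $u$ is the parent of $v$ in $\tau$,}\\0&\text{otherwise.}\end{cases}$$
If $u$ is the root, the same identity holds with the term for $\pi^-$ omitted.

In the first case $P_\tau(z)=z_vP_{\tau-v}(z')$, where $z'$ is obtained by moving the entry $z_v$ to $u$, or discarding it if $u$ is the root. Let $A'$ be the set of non-root vertices in $(\Lambda\setminus\{v\})\cup\{u\}$. Then $z'$ ranges over all vectors supported on $A'$, and $A'$ contains the leaves of $\tau-v$. Cancelling $z_v$ gives a relation of the form (2) on $V\setminus\{v\}$ in which $\tau_0-v$ has a nonzero coefficient. This contradicts the induction hypothesis. ∎

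### Linear independence

In Section 5 we will contract parts of a graph, so here we allow parallel edges. A *multigraph with offsets* is a loopless multigraph with a real number $\gamma_e$ on each oriented edge. Reversing an edge negates its offset, and we require parallel edges with the same orientation to have different offsets. In this section $D(\theta)$ and $T(\theta)$ are defined using $w(\theta_e+\gamma_e)$. Simple graphs with $\gamma=0$ are a special case.

**Theorem 8.** *For any multigraph with offsets, the functions*
$$w_J(\theta)=\prod_{e\in J}w(\theta_e+\gamma_e),$$
*indexed by the maximal forests $J$, are linearly independent.*

*Proof.* Different connected components involve separate variables, so we may assume that the multigraph is connected. Let it have $p$ vertices, and fix a root with score zero. Suppose that $\sum_Jc_Jw_J=0$.

Fix an ordering $\pi$. Consider the scores that increase along $\pi$ with all consecutive gaps larger than $\max_e|\gamma_e|$. On this region, (1) expands each $w_J$ as an absolutely convergent power series in the quantities $e^{-\text{gap}}$. Its monomials have the form $\prod_{v\neq\text{root}}e^{-z_v\theta_v}$.

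We compute the coefficient of such a monomial when all $z_v$ are positive integers. A contributing term chooses a multiplicity $m_e\ge1$ for each $e\in J$. These multiplicities form a flow from earlier to later endpoints with net inflow $z_v$ at each non-root vertex $v$. A tree carries exactly one flow with these net inflows. It points away from the root and has value $\sum_{u\in J_v}z_u$ on the edge entering $v$. Hence the coefficient is
$$(-2)^{p-1}\,[\pi:J]\,P_J(z)\prod_{v\ne\text{root}}\xi_{J,v}^{\,z_v}.$$
Here $\xi_{J,v}$ is the product of $-e^{-\gamma_e}$ along the path from $v$ to the root, with edges oriented towards the root.

Exponential functions with distinct base vectors $\xi$ are linearly independent over the polynomials, as functions on the positive integer orthant. For each $\xi$ and each $\pi$ we therefore obtain the polynomial identity
$$\sum_{J:\ \xi_J=\xi}c_J\,[\pi:J]\,P_J(z)=0 .$$
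Trees in this sum have distinct parent functions. Indeed, $\xi$ and the parent of $v$ determine the offset of the edge from $v$ to its parent, and hence the edge itself. Lemma 7 now gives $c_J=0$ for all $J$. ∎

For a subspace $W\subseteq\mathbb R^E$, let $\rho_W(F)$ be the dimension of its projection to the coordinates in $F$. This is the rank function of a matroid. Since $w>0$, we have $\rho_{T(\theta)}=r$ for every $\theta$.

**Proposition 9.** *Let $W\subseteq\mathbb R^E$ be any subspace. For generic $\theta$, the matroid of $W+T(\theta)$ is the union of the matroids with rank functions $\rho_W$ and $r$. In particular,*
$$\dim(W+T(\theta))=\min_{F\subseteq E}\bigl(|E\setminus F|+\rho_W(F)+r(F)\bigr). \tag{3}$$
*If $\theta^1$ is arbitrary and $\theta^2,\dots,\theta^k$ are generic, then $\sum_aT(\theta^a)$ has rank function $r_k$.*

*Proof.* Projecting to $F$ gives the upper bound in (3), and likewise on every subset of $E$.

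For the lower bound, let $E'=I\sqcup J$, where $I$ is independent for $\rho_W$ and $J$ is a forest. By moving edges from $I$ to $J$, we may assume that $J$ is a maximal forest of $E'$. Choose $|I|$ vectors of $W$ whose projections to $I$ are independent, and let $A$ be the matrix of their projections to $E'$. Let $B'$ be the incidence matrix of $E'$ with one column per connected component deleted. Laplace expansion gives
$$\det\,[\,A\mid D(\theta)B'\,]=\sum_{J'}\pm\det(A_{E'\setminus J'})\,w_{J'}(\theta),$$
where $J'$ runs over the maximal forests of $E'$. The coefficient of $w_J$ is nonzero, so the determinant is generically nonzero by Theorem 8. Thus $E'$ is independent for $W+T(\theta)$.

Theorem 3 gives the first statement. The last one follows by induction, starting from $W=T(\theta^1)$. ∎

## 4 Dimension

We return to simple graphs without offsets.

**Theorem 10.** *For every graph $G$, every $k\geq1$ and all positive weights $\lambda$,*
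$$\dim\mathcal M_{G,\lambda}=r_k(E),\qquad \dim\mathcal M_{G,k}=\min\{|E|,\ r_k(E)+k-1\}.$$
*In particular, $\mathcal M_{G,k}$ is finitely identifiable if and only if $G$ has $k$ edge-disjoint spanning trees and $|E|\ge kn-1$.*

The first formula is immediate from Proposition 9. The second requires control of the directions contributed by the weights. Write $t_a=t(\theta^a)$ and $T_a=T(\theta^a)$, and set
$$W_j=\sum_{a=1}^j(\mathbb Rt_a+T_a),\qquad W_0=0.$$
The next proof begins with a stationarity argument of the kind used by Ådlandsvik (1987).

**Lemma 11.** *Let $E\neq\emptyset$, $r=r(E)$ and $j\ge1$. If $W_j\cap T(\theta)=0$ for generic $(\theta^1,\dots,\theta^j,\theta)$, then generically $\dim W_j=j(r+1)$.*

*Proof.* The hypothesis implies $W_{l-1}\cap T_l=0$ for all $l\le j$. If the conclusion fails, then $t_l\in W_{l-1}+T_l$ for some $l\le j$. Hence, generically, $t(\theta)\in W_{j-1}+T(\theta)$.

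*A fixed subspace.* The affine space $t(\theta)+T(\theta)$ then meets $W_j$ in exactly one point $z$, which is a rational function of the parameters. By symmetry, this affine space also meets the sum of any $j-1$ of the $j$ summands of $W_j$. Thus $z$ depends on none of $\theta^1,\dots,\theta^j$, and we write $z=z(\theta)$.

Let $Z$ be the span of its values. Generically $Z\subseteq W_{j-1}$ and $t_a\in Z+T_a$, so
$$W_l=Z+T_1+\dots+T_l\qquad\text{for } l=j-1,\ j .$$
By the hypothesis, the sum $Z+T_1+\dots+T_j+T(\theta)$ is direct. This has two consequences.

First, $\dim Z+(j-1)r=\dim W_{j-1}\le(j-1)(r+1)$, so $\dim Z\le j-1$. Second, Laplace expansion of a nonzero maximal minor gives a set $I\subseteq E$ with $|I|=\rho_Z(I)=\dim Z$ such that $E\setminus I$ contains $j+1$ disjoint maximal forests of $G$.

*A vertex on which $z$ does not depend.* Let $K$ be a component of $G-I$ with at least one edge. Take an end block of $K$, that is, a block containing at most one cut vertex. This block is simple and has $j+1$ disjoint spanning trees, so it has at least $2j+2$ vertices. At most $2j-2$ vertices meet $I$. We can therefore choose a vertex $v$ of $K$ that is not a cut vertex and does not meet $I$. It has at least $j+1$ neighbors.

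The graph $G-v$ contains $I$ and has a maximal forest disjoint from $I$. By Proposition 9, the projection of $Z$ to its edges is injective and generically meets the projection of $T(\theta)$ trivially. Consider the decomposition
$$t(\theta)=z+D(\theta)Bm .$$
Its restriction to $G-v$ determines $z$. After an additive normalization, it also determines the $m_i$ for $i\in K-v$. These quantities are therefore independent of $x_v$.

*The contradiction.* Orient the edges at $v$ away from $v$. On the edge $vi$ the decomposition reads
$$2(m_v-m_i)=\frac{1-z_{vi}}{x_i}\,x_v-(1+z_{vi})\,x_i\,x_v^{-1}-2z_{vi}.$$
Comparing the coefficients of $x_v$ and $x_v^{-1}$ shows that $\alpha=(1-z_{vi})/x_i$ and $\beta=(1+z_{vi})x_i$ are the same for all neighbors $i$. Hence $\alpha x_i^2-2x_i+\beta=0$ for all of them.

The $x_i$ are generically distinct. If $j\ge2$, this nonzero polynomial of degree at most two has three roots, which is impossible. If $j=1$, then $z=0$ and $\alpha=1/x_i$ for two different neighbors, which is also impossible. ∎

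*Proof of Theorem 10.* Let $k\ge2$. The image of the differential of $y$ is
$$U(\boldsymbol\theta)=\sum_{a=1}^kT_a+\sum_{a<k}\mathbb R\,(t_a-t_k). \tag{4}$$
Its dimension is at most $\min\{|E|,r_k(E)+k-1\}$.

We first show that $W_{k-1}+T_k$ generically has at least this dimension. Apply (3) with $W=W_{k-1}$, and let $F$ attain the minimum. If $F$ is empty, the dimension is $|E|$. Otherwise the projections of $W_{k-1}$ and $T_k$ to $F$ meet trivially, since a nonzero intersection would make the dimension smaller than (3) allows. Lemma 11, applied to the edge set $F$, gives $\rho_W(F)=(k-1)(r(F)+1)$. Thus
$$\dim(W_{k-1}+T_k)=|E\setminus F|+k\,r(F)+k-1\ \ge\ r_k(E)+k-1 .$$

To pass to $U$, choose $A\subseteq[k-1]$ such that $(t_a)_{a\in A}$ is a basis of $(W_{k-1}+T_k)/\sum_aT_a$. Replacing $\theta^a$ by $\varepsilon_a\theta^a$, with $\varepsilon_a=\pm1$, preserves $T_a$ and replaces $t_a$ by $\varepsilon_at_a$. Modulo $\sum_aT_a$, the product $\bigwedge_{a\in A}(\varepsilon_at_a-t_k)$ is affine in each $\varepsilon_a$, and the coefficient of $\prod_{a\in A}\varepsilon_a$ is nonzero. The product is therefore nonzero for some choice of signs. At the corresponding parameter, $\dim U\ge\dim(W_{k-1}+T_k)$.

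Finally, generic fibers are finite exactly when the dimension equals $kn-1$. ∎

**Example 12.** Join two disjoint copies of $K_m$ by $c\geq1$ edges, with $m\ge2c+1$. Parameter counting allows about $m/2$ components. The graph has exactly $c$ edge-disjoint spanning trees, so the mixture is finitely identifiable if and only if $k\le c$.

## 5 Identifiability with known weights

**Theorem 13.** *For $k\ge2$, the model $\mathcal M_{G,k}$ is identifiable with known weights if and only if $G$ is $k$-redundant.*

For sufficiency we show that the tangent space $S(\boldsymbol\theta)=\sum_aT(\theta^a)$ locally determines the scores. For necessity we exchange two components across a partition with too few crossing edges.

**Lemma 14.** *Let $k\ge1$ and let $G$ be $k$-redundant. Then $\boldsymbol\theta\mapsto S(\boldsymbol\theta)$ is generically an immersion into the Grassmannian of $k(n-1)$-dimensional subspaces of $\mathbb R^E$.*

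*Proof.* Let $\omega$ be a local smooth section of $S^\perp$. It satisfies $B^\top D(\theta^a)\omega=0$ for each $a$. If the differential of $S$ vanishes in a direction $(v^1,\dots,v^k)$, then the derivative of $\omega$ in that direction lies in $S^\perp$. Differentiating therefore gives
$$L_a(\omega)\,v^a=0,\qquad L_a(\omega)=B^\top\operatorname{diag}\bigl(\omega_e\,w'(\theta^a_e)\bigr)B .$$
It suffices to show that, generically and for each $a$, some $L_a(\omega)$ has rank $n-1$. This is a Zariski open condition on the set where $\dim S=k(n-1)$. By symmetry, we need only one point of that set where it holds for $a=1$.

Take $\theta^1=0$ and generic $\theta^2,\dots,\theta^k$. By Proposition 9 and redundancy, $S$ has dimension $k(n-1)$, and it keeps this dimension when any coordinate is deleted. Thus $S$ contains no coordinate vector, and $S^\perp$ contains a vector $\varphi$ with no zero entry.

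Now move to $\theta^1=\epsilon u$. The rank is maximal at $\epsilon=0$, so we can choose $\omega(\epsilon)\in S^\perp$ converging to $\varphi$. Since $w'(s)=-s/4+O(s^3)$,
$$-\tfrac4\epsilon L_1(\omega(\epsilon))\longrightarrow B^\top\operatorname{diag}(\varphi_eu_e)B .$$
By the matrix-tree theorem, each principal $(n-1)$-minor of the limit equals
$$\sum_{J\text{ spanning tree}}\ \prod_{e\in J}\varphi_eu_e. \tag{5}$$

Number the vertices so that each vertex after the first has an earlier neighbor, and set $u_i=N^{-i}$. Then $|u_e|\sim N^{-c(e)}$ as $N\to\infty$, where the cost $c(e)$ is the smaller endpoint of $e$. Let $J_0$ join each vertex after the first to its earliest neighbor.

An edge $ij\notin J_0$ with $i<j$ has cost $i$, while every edge on the path from $i$ to $j$ in $J_0$ has cost less than $i$. Hence $J_0$ is the unique spanning tree of minimum cost. Its term dominates (5), which is therefore nonzero for large $N$. For this $u$ and small $\epsilon\neq0$, the matrix $L_1(\omega(\epsilon))$ has rank $n-1$. ∎

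**Proposition 15.** *Let $k\ge2$ and suppose that $G$ is not $k$-redundant. Then there is a nonempty open set of parameters $(\lambda,\boldsymbol\theta)$, with pairwise distinct weights, for which some $\boldsymbol\theta'\ne\boldsymbol\theta$ satisfies $y(\lambda,\boldsymbol\theta')=y(\lambda,\boldsymbol\theta)$.*

*Proof.* If $G$ does not have $k$ disjoint spanning trees, then the generic fibers for fixed $\lambda$ have positive dimension by Theorem 10.

Otherwise, some partition into $p\ge2$ parts has a set $C$ of exactly $k(p-1)$ crossing edges. After the parts are contracted, $C$ is a disjoint union of $k$ spanning trees. For $s\in\mathbb R^p/\mathbb R\mathbf 1$, let $\hat s$ be the corresponding score vector, constant on each part. Consider scores
$$\theta^a=o^a+\hat s^a .$$
The shifts $\mathbf s=(s^1,\dots,s^k)$ affect only the coordinates of $y$ in $C$. They define a map between two spaces of dimension $k(p-1)$.

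Take uniform weights and $o^1=\dots=o^k=o$, where the differences $o_i-o_j$ for $i\ne j$ are pairwise distinct. These differences are offsets on the contracted multigraph. By Proposition 9, the Jacobian in $\mathbf s$ is invertible at some point with $s^1\ne s^2$. Exchanging $s^1$ and $s^2$ gives a different point with the same image and an invertible Jacobian.

By the implicit function theorem, a second solution persists under all small changes of $\lambda$, of $o^1,\dots,o^k$ and of $\mathbf s$. These changes fill an open set of parameters. We keep the part with pairwise distinct weights. ∎

*Proof of Theorem 13.* Necessity is Proposition 15. Suppose that $G$ is $k$-redundant and that identifiability with known weights fails. Apply Lemma 2 to $f(\lambda,\boldsymbol\theta)=(\lambda,y)$, taking for $P^\circ$ the set where the conclusion of Lemma 14 holds. On an open set we obtain a smooth map $\boldsymbol\theta'(\lambda,\boldsymbol\theta)\ne\boldsymbol\theta$ with
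$$\sum_a\lambda_a\bigl(t(\theta'^a)-t(\theta^a)\bigr)=0,\qquad S(\boldsymbol\theta')=S(\boldsymbol\theta).$$
The space $S(\boldsymbol\theta)$ does not depend on $\lambda$, and $S$ is an immersion at $\boldsymbol\theta'$. Hence $\boldsymbol\theta'$ is locally independent of $\lambda$. The first equation then holds with fixed scores on an open subset of the simplex of weights, so $t(\theta'^a)=t(\theta^a)$ for all $a$. Since $G$ is connected, $\boldsymbol\theta'=\boldsymbol\theta$, a contradiction. ∎

## 6 Identifiability with unknown weights

**Theorem 16.** *Let $k\ge2$.*

- *If $G$ is not $k$-redundant, or if $|E|<kn-1$, then $\mathcal M_{G,k}$ is not identifiable.*
- *If $G$ is $k$-redundant and $|E|\ge(k+1)n-1$, then $\mathcal M_{G,k}$ is identifiable.*

For a given graph, this decides every $k\ge2$ except possibly $k=\lfloor(|E|+1)/n\rfloor$.

*Proof.* The first item follows from Theorem 10 and Proposition 15. The two representations in that proposition do not differ by a permutation, because the weights are pairwise distinct.

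For the second item we recover the weights from a subgraph. Choose a minimal set $H\subseteq E$ with $|H|\ge(k+1)r(H)+k$. Such a set exists because $E$ satisfies the inequality. Put $r=r(H)$. By minimality, every $F\subsetneq H$ satisfies
$$|H\setminus F|+(k+1)r(F)>|H|-k\ge(k+1)r .$$
Thus $r_{k+1}(H)=(k+1)r$, and Theorem 10 gives $\dim\mathcal M_{H,k+1}=(k+1)r+k$.

Let $X\subset\mathbb P^{|H|}(\mathbb C)$ be the Zariski closure of $\mathcal M_{H,1}$. It is irreducible of dimension $r$, and $\dim\sigma_{k+1}(X)=(k+1)r+k\le|H|$. It lies in no hyperplane, since the functions $t_e$ have poles along distinct hypersurfaces $x_i+x_j=0$.

Each nontrivial component of $H$ has $k+1$ disjoint spanning trees and is therefore $1$-redundant. Lemma 14 with $k=1$, applied to each of these components, shows that the Gauss map of $X$ is generically finite. Hence Theorem 6 applies.

Real parameters are Zariski dense, so for a generic parameter the restriction of $y$ to $H$ is a general point of $\sigma_k(X)$. This point is not in $\sigma_{k-1}(X)$, which has smaller dimension. The components of any other representation therefore span a $(k-1)$-plane, and by Theorem 6 it is the same plane. By the trisecant lemma they are the same $k$ points of $X$. These points are affinely independent, so the weights agree after a permutation. Theorem 13 now determines the scores on all of $G$. ∎

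**Example 17.** In a $2k$-edge-connected graph, a partition into $p\geq2$ parts is crossed by at least $kp$ edges. Such a graph is $k$-redundant and has at least $kn$ edges. Its mixture is thus finitely identifiable, and identifiable with known weights. Every $(2k+2)$-edge-connected graph gives an identifiable mixture. For $n\ge2k+3$, a design with $(k+1)n$ compared pairs therefore suffices, while $kn-1$ pairs are necessary.

In Example 12 with $c\ge2$, the mixture is identifiable if and only if $k\le c-1$.

### Two components

For two components we can decide the remaining case. The result extends Theorem 1 to all graphs.

**Theorem 18.** *The model $\mathcal M_{G,2}$ is identifiable if and only if $G$ is $2$-redundant and $|E|\ge2n$.*

The additional fact needed is that the Jacobian keeps its rank when one component has constant scores.

**Lemma 19.** *If $r_2(E)<|E|$, then $t(\theta)\notin\operatorname{im}B+T(\theta)$ for generic $\theta$.*

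*Proof.* Pass to a minimal set $H$ with $r_2(H)<|H|$. By Theorem 3 it is connected and has $2h-1$ edges on $h$ vertices. Some vertex $v$ has degree at most three. The graph $H-v$ is a union of two forests and has at least $2(h-2)$ edges. So $v$ has degree exactly three, and $H-v$ consists of two disjoint spanning trees.

Suppose that generically $t(\theta)=Bp+D(\theta)Bm$. By Proposition 9, the equations on $H-v$ determine $p_i$ and $m_i$ for $i\ne v$, after normalization. These quantities are therefore independent of $x=x_v$. The equation on an edge $vi$ rearranges to
$$x\,\frac{1+p_i}{x_i}+x^{-1}(p_i-1)x_i+2(p_i+m_i)=p_v\Bigl(\frac x{x_i}+\frac{x_i}x\Bigr)+2(p_v+m_v).$$

Regard both sides as vectors indexed by the three neighbors, modulo constant vectors. This quotient has basis $a=(1/x_i)_i$ and $b=(x_i)_i$. The determinant of the left side with $xa+x^{-1}b$ vanishes identically in $x$.

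Its coefficient of $x^2$ shows that $(p_i)_i\in\operatorname{span}(\mathbf 1,b)$, and its coefficient of $x^{-2}$ shows that $(p_i)_i\in\operatorname{span}(\mathbf 1,a)$. So the three $p_i$ have a common value $q$. The constant coefficient is then
$$(1+q)\det(a,b)+(q-1)\det(b,a)=2\det(a,b)\ne0,$$
a contradiction. ∎

*Proof of Theorem 18.* By Theorem 16 we may assume that $G$ is $2$-redundant and $|E|\ge2n-1$. For generic $\theta$, Proposition 9 and Lemma 19 show that the tangent space $U(0,\theta)$ from (4) has dimension $2n-1$.

Suppose that $|E|=2n-1$. Then $y$ is a local diffeomorphism at the parameter with weights $(\frac12,\frac12)$ and scores $(0,\theta)$. Its image $t(\theta)/2$ is also the image of the parameter with weights $(\frac14,\frac34)$ and scores $(-\theta,\theta)$. Every parameter near the latter therefore has a second representation near the former, and identifiability fails.

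Suppose that $|E|\ge2n$. The same rank computation applies to each $E\setminus\{e\}$, so $U(0,\theta)^\perp$ contains a vector with no zero entry. Since $U^\perp\subseteq S^\perp$, the proof of Lemma 14 applies with $U$ in place of $S$. Hence $\boldsymbol\theta\mapsto U(\boldsymbol\theta)$ is generically an immersion.

If identifiability failed, Lemma 2 would give a smooth inequivalent representation $(\lambda',\boldsymbol\theta')$ with $U(\boldsymbol\theta')=U(\boldsymbol\theta)$. Thus $\boldsymbol\theta'$ would be locally independent of $\lambda$. Varying $\lambda$ shows that the line through $t(\theta'^1)$ and $t(\theta'^2)$ is the line through $t(\theta^1)$ and $t(\theta^2)$. By the trisecant lemma the two pairs of points coincide, and then so do their weights. This is a contradiction. ∎

## 7 Discussion

A single Bradley–Terry model needs one spanning tree of comparisons. Our results show that each further type of preference needs one more, disjoint from the others, and that uniqueness requires an edge to spare across every partition. A bottleneck in the comparison graph thus limits the number of recoverable types, however often each pair is compared.

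The dimension, finite identifiability, identifiability with known generic weights, and identifiability of two components are now determined for all graphs. One case is not settled: unknown weights, $k\ge3$, and a $k$-redundant graph with $kn-1\le|E|\le(k+1)n-2$. There we have proved that a generic mixture has finitely many representations, but not whether it has only one. We conjecture, in line with Theorem 18, that uniqueness holds exactly when $|E|\ge kn$.

Other questions remain as well. Which graphs give uniqueness for special known weights, such as uniform ones? How does the sample complexity depend on the graph? What replaces spanning trees when choices are made from sets of more than two items?
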